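# Stochastic Roadmap Simulation Matches Monte Carlo Simulation at All Times When Energy Steps Are Bounded

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Roadmap Simulation (SRS) replaces Monte Carlo (MC) simulation of a molecule by a Markov chain on $N$ random conformations. Apaydin et al. proved that the two methods nearly agree at equilibrium. This paper shows that, with a common step radius, they nearly agree after every number of steps. We assume a compact geodesic conformation space, a sampling measure with doubling constant at most $\kappa$, and an energy, possibly discontinuous, that changes by at most $\log\kappa$ in one step. Suppose that every one-step neighborhood has measure at least $v$, and that the initial distribution is at most $e^H$ times the stationary one. Then $N\ge\kappa^C H\log(2N/\gamma)/(v\varepsilon^2)$ nodes give error at most $\varepsilon$ in the probability of a given set, at all times, with probability $1-\gamma$. Here $C$ is absolute, and no mixing time enters. If $H$ is at least the energy range plus $\log N$, the bound also covers the probability of folding and the distribution of the escape time, for target sets that satisfy a thickness condition. On a family of staircase landscapes the bound is sharp up to logarithmic factors.

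**Key words:** Monte Carlo simulation, stochastic roadmap, probability of folding, escape time, entropy dissipation.

## 1 Introduction

Protein folding and ligand unbinding are kinetic processes: one wants to know which state a molecule reaches, and when. Stochastic Roadmap Simulation [ABG+03] addresses such questions with a Metropolis chain on a graph of randomly sampled conformations. Its main guarantee, Theorem 1 of [ABG+03], says that polynomially many nodes suffice for the stationary probability of a given set to approximate its Boltzmann probability. This leaves two gaps:

- The stationary distribution does not depend on the edges of a connected roadmap. It therefore gives no control of finite-time behavior, folding probabilities, or escape times.
- The usual way to control such quantities is to add up one-step errors over a mixing time or a hitting time. These times can be exponential in the height of the energy barriers.

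In this paper, we close both gaps for landscapes whose energy changes by a bounded amount per step, under the geometric assumptions of Section 2. One roadmap approximates MC simulation at all times simultaneously. For the unstopped walk, the required number of neighbors per node is proportional, up to logarithms and a power of the local regularity constant, to $\varepsilon^{-2}$ times one plus the excess energy of the starting point. Barrier heights do not enter separately. For a walk stopped on a thick target set, the energy range enters linearly. We also show that some assumption on energy steps is necessary.

The stationary distribution of a roadmap is a self-normalized importance sampling estimate. Its accuracy is now well understood [APSS17, CD18, BS26, CG26]. Those results sharpen the equilibrium theorem, and we do not improve them at equilibrium, but they do not concern the motion on the roadmap.

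The closest kinetic results compare a random graph with a diffusion. They cover spectra [GGHS20, AV23], semigroups [CW26], and committors for smooth potentials [SEC23]. They treat the density or potential as fixed, with constants that may depend on it. Here the comparison is with MC simulation itself, the energy need not be continuous, and the dependence on the landscape is explicit. General perturbation bounds for Markov chains either use an ergodicity rate [RS18] or compare entries of two matrices on a common finite state space [TVW15]. An entrywise comparison is unavailable here, because the moves of the two chains have mutually singular distributions.

The proof borrows several ideas. Entropy has been used to compare evolutions in [Yau91, BRS16]. Local averaging between graphs and continua appears in [BIK14, GGHS20], and Hilbert-space concentration for sampled operators in [RBD10]. We also use the analyticity theorem of [LP95] and analytic de-Poissonization [JS98]. The main step is to split the sampling error into an error in the flow between cells and an error in the mass of each cell. Entropy dissipation controls the first, and summation by parts in time controls the second.

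Section 2 gives the assumptions, and Section 3 states the main theorem. Section 4 applies it to roadmap queries. Section 5 gives lower bounds, and Section 6 lists open questions. The two theorems are proved in the appendices.

## 2 Preliminaries

### 2.1 Molecular modeling

The conformation space $\mathcal C$ is a compact geodesic metric space, with closed balls $B(x,s)$ and a Borel sampling probability $\mu$. The energy $E:\mathcal C\to\mathbb R$ is Borel and is measured in units of $k_BT$. Put

$$Z=\int e^{-E}d\mu,\qquad w=e^{-E}/Z,\qquad \beta=w\mu,\qquad \Delta E=\sup E-\inf E.$$

Thus $\beta$ is the Boltzmann distribution. Fix a step radius $r>0$, and let $v(x)=\mu(B(x,r))$ and $v=\inf_x v(x)$. Simulations stop on a Borel set $A$, which may be empty. We assume that, for some $\kappa\ge2$:

- **(A1)** $\mu(B(x,2s))\le\kappa\,\mu(B(x,s))$ for all $x$ and $s>0$.
- **(A2)** $|E(x)-E(y)|\le\log\kappa$ whenever $\operatorname{dist}(x,y)\le r$.
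- **(A3)** $\mu(A\cap B(x,r))\ge v(x)/\kappa$ for every $x\in A$.

Uniform sampling of $n$ torsional angles, or of a convex body in $\mathbb R^n$, satisfies (A1) with $\kappa=2^n$. Condition (A2) permits discontinuities and high barriers, provided a high barrier takes many steps to climb. Condition (A3) says that $A$ is not thin at the scale of one step.

### 2.2 Monte Carlo simulation

From $x$, MC simulation proposes a point drawn from $\mu$ restricted to $B(x,r)$ and applies the Metropolis–Hastings rule. Its kernel is $P(x,dy)=k(x,y)\mu(dy)+R(x)\delta_x(dy)$, where

$$k(x,y)=\mathbf 1_{B(x,r)}(y)\min\Big\{\frac1{v(x)},\frac{w(y)}{w(x)v(y)}\Big\},\qquad R(x)=1-\int k(x,y)\,\mu(dy).$$

This is the ordinary Metropolis rule when $v(x)$ is constant. The kernel is reversible with respect to $\beta$. By (A1) and (A2),

$$\frac{\kappa^{-2}}{v(x)}\le k(x,y)\le\frac1{v(x)}\quad\text{for }y\in B(x,r),\qquad R\le\theta:=1-\kappa^{-2}. \tag{1}$$

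## 3 Stochastic conformational roadmaps

### 3.1 Roadmap construction

Draw nodes $x_1,\dots,x_N$ independently from $\mu$. Two distinct nodes are neighbors if their distance is at most $r$. Let $d_i$ be the number of neighbors of $x_i$, and let $w_i=w(x_i)$. Following [ABG+03], set

$$\hat P_{ij}=\min\Big\{\frac1{d_i},\frac{w_j}{w_id_j}\Big\}$$

for neighbors, and give the remaining probability to $\hat P_{ii}$. This chain is reversible with respect to $\pi_i=w_i/\sum_jw_j$.

### 3.2 Relationship with Monte Carlo simulation

Let $p$ be a distribution on the nodes. Let $\hat X_t$ be the roadmap walk and $X_t$ the MC walk, both started from $p$ and stopped on reaching $A$. The symbols $\Pr$ and $\mathbb E$ refer to these walks with the roadmap fixed. To *blur* a conformation $x$ is to replace it by a point drawn from $\mu$ restricted to $B(x,r)$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Assume (A1)–(A3). Let $S\subseteq\mathcal C$ be Borel, let $\varepsilon,\gamma\in(0,1)$, and let $H\ge1$. If $A\ne\emptyset$, assume also that $H\ge\Delta E+\log N$. Suppose that*

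$$N\ \ge\ \kappa^C\,\frac{H\log(2N/\gamma)}{v\,\varepsilon^2}. \tag{2}$$

*Then, with probability at least $1-\gamma$, the roadmap is connected and*

$$\sup_{t\ge0}\big|\Pr(\hat X_t\in S)-\Pr(X_t\in S)\big|\le\varepsilon \tag{3}$$

*for every $p$ with $p_i\le e^H\pi_i$ for all $i$. On the same event, for all these $p$ and all $t$, the blurred versions of $\hat X_t$ and $X_t$ are within $\varepsilon$ in total variation.*

**Proof:** See Appendix A.

We always have $1/\pi_i\le Ne^{E(x_i)-\inf E}$. For $A=\emptyset$, a start at $x_i$ is therefore covered once $H\ge E(x_i)-\inf E+\log N$, whatever barriers the walk must later cross. Any $H\ge\Delta E+\log N$ covers all initial distributions.

## 4 Roadmap query

Let $\sigma$ and $\hat\sigma$ be the times at which the two walks reach $A$.

**Corollary 1.** *Under the hypotheses of Theorem 1, each of the following holds with probability at least $1-\gamma$.*

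1. *If $A=\emptyset$, then $|\pi(S)-\beta(S)|\le\varepsilon$. Here $H=1$ suffices.*
2. *If $A$ is the disjoint union of a folded state $\mathcal F$ and an unfolded state $\mathcal U$, both Borel, then at every node the two probabilities of reaching $\mathcal F$ before $\mathcal U$ differ by at most $\varepsilon$.*
3. *If $A\neq\emptyset$, then from every node $\sup_t|\Pr(\hat\sigma\le t)-\Pr(\sigma\le t)|\le\varepsilon$. If also $\varepsilon\le1/4$, then*

$$|\mathbb E\hat\sigma-\mathbb E\sigma|\le5\varepsilon\big(3+\log_2(1/\varepsilon)\big)\,t_*,\qquad t_*=\sup_x\mathbb E_x\sigma .$$

**Proof:** Chaining the cells of Section A.1 gives $P^n(x,\cdot)\ge c\mu$ for all $x$, for some $n$ and some $c>0$ depending on the landscape. Hence $P^t(x,S)\to\beta(S)$, and $t_*<\infty$ when $A\neq\emptyset$. For part 1, take $p=\pi$ and let $t\to\infty$. For part 2, take $S=\mathcal F$ and let $t\to\infty$.

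For part 3, take $S=A$. We may assume $A\ne\mathcal C$, so that $t_*\ge1$. Put $n=\lceil4t_*\rceil\le5t_*$. By Markov's inequality and (3), each walk survives $n$ steps with probability at most $1/2$, from any start. The two survival probabilities at time $t$ thus differ by at most $\min\{\varepsilon,2^{-\lfloor t/n\rfloor}\}$. Sum over $t$. ∎

Part 1 is the conclusion of Theorem 1 of [ABG+03], with no relative error term. Parts 2 and 3 give error bounds for the two kinds of query that were tested experimentally there.

## 5 Lower bounds on the roadmap size

The following examples have $r=1$, $A=\emptyset$, and uniform sampling on an interval.

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following hold.*

*(a) Let $t\ge C$ be an integer and let $N\ge t^C$. Take $\mathcal C=[0,4t]$ and $E(x)=-\lfloor x\rfloor\log3$, so that $\kappa=3$ and $v=1/(4t)$. Let $p$ be uniform on the nodes in $[2t,2t+1)$, or equal to $\pi$ if there are none. Put $H=3t$. Then $p\le e^H\pi$ with probability at least $1-N^{-2}$. For some deterministic interval $S$, the mean over roadmaps of $|\Pr(\hat X_t\in S)-\Pr(X_t\in S)|$ is at least*

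$$c\sqrt{\frac{H}{Nv\log N}} .$$

*(b) Let $N\ge C$, $\mathcal C=[0,4]$ and $S=[0,5/4]$. There are an energy with $e^{-E}\le1$, $Z\ge1/2$ and $\kappa\le CN$, and a time $t$, such that with probability at least $1/2$ some $p\le4\pi$ has $|\Pr(\hat X_t\in S)-\Pr(X_t\in S)|\ge1/4$.*

**Proof:** See Appendix B.

In example (a), Theorem 1 with $\gamma=1/N$ bounds the mean error by $O(\sqrt{H\log N/(Nv)})$. The two bounds agree within a factor $O(\log N)$, so the factor $H$ in (2) cannot be dropped.

In example (b), the range of the Boltzmann factor, the normalization constant and the volume of $S$ are all of order one. These are the landscape parameters in the theorem of [ABG+03]. They do not suffice for a bound at all times, and (2) must depend at least linearly on $\kappa$, up to logarithms.

## 6 Conclusion and future work

Under (A1)–(A3), a roadmap reproduces the distribution of MC simulation at every time, and its size need not scale with the mixing time. Several questions remain. We have not optimized the power of $\kappa$, and the factor $\kappa^C$ is exponential in the dimension. The proof does not cover infinite energies within $\mathcal C$, or roadmaps with a fixed number of nearest neighbors. It would also be useful to bound the relative error of very small folding probabilities.

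## A Proof of Theorem 1

Put

$$\eta=\sqrt{\log(2N/\gamma)/(Nv)}.$$

In this appendix, $x\lesssim y$ and $x=O(y)$ mean $|x|\le\kappa^cy$ for an absolute $c$ that does not depend on the constant $C$ in (2). We write $\asymp$ for a two-sided bound. By (2), $\eta\sqrt H\le\kappa^{-C/2}\varepsilon$. So we may assume that $\eta\sqrt H$ is below any fixed power of $1/\kappa$, and it suffices to prove

$$|\mathbb Ef(\hat X_t)-\mathbb Ef(X_t)|\lesssim\eta\sqrt H. \tag{4}$$

Here $f$ ranges over the following *test functions*: $\mathbf 1_S$, and $x\mapsto\mu(S'\cap B(x,r))/v(x)$ for every Borel set $S'$.

### A.1 Cells

Choose a maximal set of centers with mutual distances greater than $r/10$. Partition $\mathcal C$ into their Voronoi cells, breaking ties in a fixed order. A cell $a$ with center $z_a$ satisfies

$$B(z_a,r/20)\subseteq a\subseteq B(z_a,r/10).$$

Put $U_a=B(z_a,2r)$. Write $a\sim_nb$ if $\operatorname{dist}(z_a,z_b)\le nr$, and call the cells *adjacent* if $a\sim_{1/2}b$, allowing $a=b$. Any two points in the union of two adjacent cells are within distance $r$. One step from $a$ ends in $U_a$, in a cell $b\sim_2a$.

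For integers $1\le n\le20$, we use the following consequences of (A1), (A2) and the existence of geodesics.

- There are $O(1)$ cells $b\sim_na$, and each has $\mu(b)\asymp\mu(a)$.
- On $B(z_a,nr)$ we have $v(x)\asymp\mu(a)$ and $w(x)\asymp w(z_a)$.
- If $b\sim_na$, a chain of $4n$ steps between adjacent cells joins $a$ to $b$, using only cells $b'\sim_{n+1}a$. To see this, divide a geodesic from $z_a$ to $z_b$ into $4n$ equal parts.

There are $O(1/v)$ cells, hence at most $N$.

### A.2 Local structure of MC averages

We need concentration for infinitely many functions at once. Say that a family $(g_\lambda)$ of functions on a set has *size* $O(s_\lambda)$ if

$$g_\lambda(y)=\langle\Phi(y),\xi_\lambda\rangle,\qquad\|\Phi(y)\|\le1,\qquad\|\xi_\lambda\|\lesssim s_\lambda .$$

Here $\Phi$ is a single measurable map into a separable Hilbert space, independent of $\lambda$ and of the sample. In particular, $|g_\lambda|\lesssim s_\lambda$. Define

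$$|h|_a^2=\mu(a)^{-1}\int_{B(z_a,3r)}h^2\,d\mu.$$

We use three rules.

**(S1)** A single function bounded by 1 has size $O(1)$, and constants $c_\lambda$ have size $O(|c_\lambda|)$. Sizes add under sums and multiply under products, by taking direct sums and tensor products. A fixed signed kernel of total mass $O(1)$ preserves sizes, since it can be applied to $\Phi$.

**(S2)** For arbitrary bounded $h_\lambda$, the functions $\int k(\cdot,z)h_\lambda(z)\mu(dz)$ have size $O(|h_\lambda|_a)$ on $U_a$. Indeed, $\sqrt{\mu(a)}\,k(y,\cdot)$ has norm $O(1)$ in $L^2(\mu)$ and is supported in $B(z_a,3r)$. The same holds for averages over $B(y,r)$, so the test functions have size $O(1)$ on $U_a$.

**(S3)** Suppose that $g_{\tau+1}=Rg_\tau+h_\tau$, where $g_0$ has size $O(1)$ and $h_\tau$ has size $O(s_\tau)$. Then $g_\tau$ has size

$$O\Big(\big(\theta^\tau+\textstyle\sum_{j<\tau}\theta^js_{\tau-1-j}^2\big)^{1/2}\Big).$$

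To see this, write $g_\tau=R^\tau g_0+\sum_{j<\tau}R^jh_{\tau-1-j}$. Replace each map $\Phi$ by $(\theta^{-j/2}R^j\Phi)_{j\ge0}$, whose squared norm is at most $\kappa^2$ by (1).

For a test function $f$, let

$$u_\tau(x)=\mathbb E_xf(X_\tau),\qquad V_\tau=P(u_\tau^2)-(Pu_\tau)^2.$$

Then $u_\tau=f$ on $A$, and $u_{\tau+1}=Pu_\tau$ off $A$. All families below are indexed by $(f,\tau)$, and we suppress $f$.

Call a cell $a$ *near* if $\operatorname{dist}(z_a,A)\le10r$, and *far* otherwise. For near cells put $G_\tau(a)=1$. For far cells put

$$G_\tau(a)^2=\theta^\tau+\sum_{j<\tau}\theta^j\sum_{b\sim_5a}\inf_bV_{\tau-1-j}.$$

For every cell put

$$J_\tau(a)^2=\theta^\tau+\sum_{j<\tau}\theta^j\,|u_{\tau-j}-u_{\tau-1-j}|_a^2 .$$

From now on, $g_\tau$ denotes either the family $u_\tau$ or the family $u_\tau^2$, and $W_\tau=Pg_\tau-g_{\tau+1}$. Off $A$, we have $W_\tau=0$ in the first case and $W_\tau=V_\tau$ in the second.

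**Lemma 1.** *On $U_a$, the family $g_\tau$ has size $O(1)$, and $g_{\tau+1}-g_\tau$ has size $O(J_\tau(a))$. After subtracting suitable constants, $g_\tau$ has size $O(G_\tau(a))$ on $U_a$. On $a$, the family $W_\tau$ has size $O(G_\tau(a)^2)$.*

**Proof:** Off $A$, both $u_\tau$ and $u_{\tau+1}-u_\tau$ satisfy $h_{\tau+1}=Rh_\tau+\int k(\cdot,z)h_\tau(z)\mu(dz)$. On $A$ they equal $f$ and $0$. So (S1)–(S3) give the first two claims for $u_\tau$, and products give them for $u_\tau^2$. For near cells, the remaining claims follow from the first.

Let $a$ be far, and let $\bar u_\tau$ be the $\mu$-mean of $u_\tau$ on $a$. For adjacent $b,b'$ and every $x\in b$, (1) gives

$$\mu(b)^{-1}\int_{b\cup b'}\big(u_\tau-Pu_\tau(x)\big)^2d\mu\lesssim V_\tau(x).$$

Thus the variance of $u_\tau$ on $b$, and the squared difference of its means on $b$ and $b'$, are $O(\inf_bV_\tau)$. Every cell meeting $B(z_a,3r)$ satisfies $b\sim_4a$. Chaining gives

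$$|u_\tau-\bar u_\tau|_a^2\lesssim\sum_{b\sim_5a}\inf_bV_\tau.$$

On $U_a$,

$$u_{\tau+1}-\bar u_{\tau+1}=R(u_\tau-\bar u_\tau)+\int k(\cdot,z)\big(u_\tau(z)-\bar u_\tau\big)\mu(dz)+(\bar u_\tau-\bar u_{\tau+1}).$$

Averaging this over $a$ shows that $|\bar u_{\tau+1}-\bar u_\tau|\lesssim|u_\tau-\bar u_\tau|_a$. By (S2) and (S3), $u_\tau-\bar u_\tau$ has size $O(G_\tau(a))$. So does $u_\tau^2-\bar u_\tau^2=(u_\tau-\bar u_\tau)(u_\tau+\bar u_\tau)$. Finally,

$$V_\tau=P\big((u_\tau-\bar u_\tau)^2\big)-\big(P(u_\tau-\bar u_\tau)\big)^2$$

has size $O(G_\tau(a)^2)$ on $a$. ∎

### A.3 Sampling errors

We use Bernstein's inequality in Hilbert space, in the following form.

**Lemma 2** ([Pin94]). *Let $Y_1,\dots,Y_n$ be independent, identically distributed vectors in a separable Hilbert space, with $\|Y_1\|\le1$ and second moment at most $s^2$. With probability at least $1-2e^{-\ell}$, their average is within $C_0(s\sqrt{\ell/n}+\ell/n)$ of its mean, where $C_0$ is absolute.*

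Let $m_i=w_i/N$ and $m(a)=\sum_{x_i\in a}m_i$. Define

$$D_a(h)=\int_ah\,d\beta-\sum_{x_i\in a}m_ih(x_i).$$

Split $L=P-I$ and $\hat L=\hat P-I$ according to the destination cell:

$$L_bg(x)=\int_bk(x,y)\big(g(y)-g(x)\big)\mu(dy),\qquad \hat L_bg(x_i)=\sum_{x_j\in b}\hat P_{ij}\big(g(x_j)-g(x_i)\big).$$

**Lemma 3.** *With probability at least $1-\gamma$, the following hold for all cells, nodes, test functions and times.*

1. *We have $d_i=(1+O(\eta))Nv(x_i)$, and hence $\hat P_{ij}=(1+O(\eta))k(x_i,x_j)/N$ for $j\ne i$. The fractions of nodes in $a$ and in $a\cap A$ are within $O(\eta\mu(a))$ of $\mu(a)$ and $\mu(a\cap A)$.*
2. *For $x_i\in a$, we have $|(\hat L_b-L_b)g_\tau(x_i)|\lesssim\eta G_\tau(a)$.*
3. *We have $|D_a(h)|\lesssim\eta\beta(a)s$ for each of the pairs*

$$(h,s)=(g_\tau,1),\quad(g_{\tau+1}-g_\tau,J_\tau(a)),\quad(W_\tau,G_\tau(a)^2),\quad(L_bg_\tau,G_\tau(a)).$$

**Proof:** We apply Lemma 2 at most an absolute multiple of $N^2$ times, with $\ell$ a large absolute multiple of $\log(2N/\gamma)$. Each random vector vanishes outside a set of measure $O(\mu(a))$. Since $v\lesssim\mu(a)$, each deviation is $O(\eta\mu(a))$.

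Part 1 follows by using indicators, conditioning on $x_i$ in the case of $d_i$.

For part 3, use $\mathbf 1_aw\Phi/\sup_aw$, where $\Phi$ represents the family in question. The sizes come from Lemma 1 and from the fact that $L_b$ annihilates constants.

For part 2, condition on $x_i\in a$, and let $\Phi$ represent $g_\tau$ minus its constant on $U_a$. Apply Lemma 2 to

$$\tfrac12\,v(x_i)\,k(x_i,x_j)\,\mathbf 1_b(x_j)\big(\Phi(x_j)-\Phi(x_i)\big),\qquad j\ne i.$$

Since $1/N\lesssim\eta$, this proves part 2 with $k(x_i,x_j)/N$ in place of $\hat P_{ij}$. By part 1, the replacement costs $O(\eta G_\tau(a))$, because $g_\tau$ oscillates by $O(G_\tau(a))$ on $U_a$. ∎

Fix a roadmap with these properties. The rest of the proof is deterministic.

Each cell has $\asymp N\mu(a)$ nodes, and at least four. Also $m(a)\asymp\beta(a)$, so $m(\mathcal C)\asymp1$ and $m_i\asymp\pi_i$. From any node, $\hat P$ moves to any prescribed adjacent cell with probability $\gtrsim1$, and the roadmap is connected. By (A3), for every $x\in A$ some cell $b$ meeting $B(x,r)$ has $\mu(b\cap A)\gtrsim\mu(b)$. A fraction $\gtrsim1$ of the nodes of that cell lie in $A$.

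Fix $p\le e^H\pi$. Put $\rho_s(i)=\Pr(\hat X_s=x_i)/m_i$ for $x_i\notin A$, and $\rho_s(i)=0$ for $x_i\in A$. Reversibility gives $\rho_{s+1}=\mathbf 1_{A^c}\hat P\rho_s$, so $\rho_s\lesssim e^H$. Write

$$\langle\phi,h\rangle=\sum_im_i\phi(i)h(x_i),\qquad p_s(a)=\langle\rho_s,\mathbf 1_a\rangle,\qquad p_s^*(a)=\sum_{b\sim_5a}p_s(b).$$

### A.4 Two estimates without a mixing time

Put $e_s(i)=\sum_j\hat P_{ij}\,|\rho_s(j)-\hat P\rho_s(i)|$.

**Lemma 4.** *With the convention $0/0=0$,*

$$\sum_{s\ge0}\sum_im_i\frac{e_s(i)^2}{\hat P\rho_s(i)}\lesssim H .$$

**Proof:** Let $\Psi(y)=y\log y$. Pinsker's inequality gives

$$\frac{e_s^2}{2\hat P\rho_s}\le\hat P\Psi(\rho_s)-\Psi(\hat P\rho_s).$$

Sum against the invariant measure $m$ and over $s<t$. The right side becomes

$$\sum_im_i\Psi(\rho_0(i))-\sum_im_i\Psi(\rho_t(i))+\sum_{s<t}\sum_{x_i\in A}q_{s,i}\log\frac{m_i}{q_{s,i}},$$

where $q_{s,i}=m_i\hat P\rho_s(i)=\Pr(\hat\sigma=s+1,\ \hat X_{\hat\sigma}=x_i)$. The first term is at most $O(H)$. The second is at most $m(\mathcal C)/e$. This finishes the proof if $A=\emptyset$.

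Otherwise, $A$ contains a node. By the standard commute-time bound, the expected time to pass from $i$ to a neighbor $j$ is at most $1/(\pi_i\hat P_{ij})\le N/\min_l\pi_l$. Hence $\mathbb E\hat\sigma\le M:=N^3e^{\Delta E}$. From $\log y\le y$ we get

$$q_{s,i}\log\frac{m_i}{q_{s,i}}\le\frac{m_ie^{-s/M}}M+q_{s,i}\Big(\log M+\frac sM\Big).$$

The third term is therefore at most $2m(\mathcal C)+\log M+1\lesssim H$. ∎

The next lemma uses the following theorem of Liskevich and Perelmuter [LP95]; see also [HKV16, Theorem 1]. For $1<q<\infty$, a symmetric sub-Markov semigroup extends to an analytic contraction semigroup on $L^q$ in the sector $|\arg z|<\arccos|1-2/q|$.

**Lemma 5.** *Let $\lambda,\nu$ be measures of mass at most 1, with $\nu\le e^h\lambda$ and $h\ge1$. Let $Q$ be a sub-Markov operator that is self-adjoint on $L^2(\lambda)$, with spectrum in $[-1+\alpha,1]$, where $0<\alpha\le1/4$. If $|g|\le1$ and $n\ge h/\alpha$, then*

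$$\|Q^n(Q-I)g\|_{L^2(\nu)}\le C_1\alpha^{-3/2}\sqrt h/n,$$

*where $C_1$ is absolute.*

**Proof:** Let $F(z)=e^{z(Q-I)}g$. For $\varphi=\arg z$ with $0<|\varphi|<\pi/2$, take $1/q=(1-\cos\varphi)/2$. The quoted theorem, extended to the boundary of the sector by continuity, gives

$$\|F(z)\|_{L^2(\nu)}\le e^{h/q}\|F(z)\|_{L^q(\lambda)}\le e^{h\varphi^2/4}.$$

The outer inequality also holds at $\varphi=0$. Since $e^zF'(z)=e^{zQ}(Q-I)g$,

$$Q^n(Q-I)g=\frac{n!}{2\pi i}\oint_{|z|=n}e^zF'(z)\,\frac{dz}{z^{n+1}},\qquad\text{and}\qquad\frac{n!}{n^n}\le e\sqrt n\,e^{-n}.$$

For $|\varphi|\le\pi/4$, apply Cauchy's estimate on the disc of radius $n/(2\sqrt h)$ about $z$. The argument changes there by at most $\min\{\pi/6,h^{-1/2}\}$, so

$$\|F'(z)\|_{L^2(\nu)}\le\frac{2\sqrt h}{n}\,e^{(1+h\varphi^2)/2}.$$

Also $|e^z|\le e^{n-n\varphi^2/4}$ and $h\le n/4$. Integrating $e^{-n\varphi^2/8}$ shows that this arc contributes at most an absolute multiple of $\sqrt h/n$.

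On the remaining arc, the spectral theorem gives

$$\|e^zF'(z)\|_{L^2(\nu)}\le2e^{h/2}e^{(1-\alpha)n}\le2e^{n-\alpha n/2}.$$

Its contribution is at most $2e\sqrt n\,e^{-\alpha n/2}$, which is at most an absolute multiple of $\alpha^{-3/2}/n$. ∎

We apply Lemma 5 to $P$ and $\hat P$ killed on $A$, with $\lambda$ the restriction of $\beta$ or $\pi$ to $A^c$. Both have $\alpha\gtrsim1$. Indeed, keeping only the moves within a cell,

$$\int g\,(I+P)g\,d\beta=\frac12\iint\big(g(x)+g(y)\big)^2\beta(dx)P(x,dy)\gtrsim\sum_a\int_ag^2\,d\beta .$$

For $\hat P$, argue in the same way, using $\sum_{i\ne j}(g_i+g_j)^2\ge2(n-2)\sum_ig_i^2$ in a cell with $n$ nodes. Killing restricts these inequalities to functions that vanish on $A$.

We claim that there is $K\lesssim1$ such that, for all $n\ge KH$ and all $s$,

$$\sum_im_i|\rho_{n+1}(i)-\rho_n(i)|\lesssim\frac{\sqrt H}n,\qquad\sum_ap_s(a)J_n(a)\lesssim\frac{\sqrt H}n. \tag{5}$$

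The first bound follows by duality from Lemma 5, with $\nu$ the restriction of $p$ to $A^c$.

For the second, let $Q$ be $P$ killed on $A$, and let $f^*(x)=\mathbb E_x[f(X_\sigma);\sigma<\infty]$. The difference $u_{\tau+1}-u_\tau$ vanishes on $A$ and equals $Q^\tau(Q-I)(f-f^*)$ off $A$. The measure

$$\nu=\sum_ap_s(a)\,\mu\big(\,\cdot\mid B(z_a,3r)\big)$$

has mass at most 1. It satisfies $\nu\lesssim e^H\beta$, because $p_s(a)\lesssim e^H\beta(a)$. Lemma 5, with $h=H+O(1)$, gives

$$\sum_ap_s(a)\,|u_{\tau+1}-u_\tau|_a^2\lesssim H/n^2\qquad\text{for }\tau\ge n/2.$$

The terms of $J_n(a)^2$ not covered by this estimate total $O(\theta^{n/2})=O(n^{-2})$. Cauchy–Schwarz completes the proof of (5).

### A.5 The accumulated error

In sums over $s<t$, write $\tau=t-1-s$. Define

$$\mathrm{Err}_t(g)=\sum_{s<t}\langle\rho_s,(\hat P-P)g_\tau\rangle,\qquad\Omega=\sup_t\sum_{s<t}\sum_ap_s^*(a)G_\tau(a)^2 .$$

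**Lemma 6.** $|\mathrm{Err}_t(g)|\lesssim\eta\big(\sqrt H+\sqrt{H\Omega}+\Omega\big)$.

**Proof:** For a function $\phi$ on the nodes, let $\bar\phi_a$ be its $m$-mean on $a$, and let $\bar\phi$ equal $\bar\phi_a$ on $a$. Put

$$D(\phi,h)=\sum_a\bar\phi_aD_a(h),\qquad\Gamma_{ab}=\sum_{x_i\in a}m_i\hat L_bg_\tau(x_i)-\int_aL_bg_\tau\,d\beta .$$

Detailed balance for the two chains gives $\Gamma_{ab}=-\Gamma_{ba}$. Therefore

$$\langle\phi,(\hat P-P)g_\tau\rangle=\langle\phi-\bar\phi,(\hat L-L)g_\tau\rangle+\frac12\sum_{a\sim_2b}(\bar\phi_a-\bar\phi_b)\Gamma_{ab}+D(\phi,Lg_\tau), \tag{6}$$

where the sum is over ordered pairs. By Lemma 3, $|\Gamma_{ab}|\lesssim\eta\beta(a)G_\tau(a)$. We take $\phi=\rho_s$.

*The flow error.* This consists of the first two terms of (6). Let $e_s(a)=\sum_{x_i\in a}m_ie_s(i)$. For adjacent cells $a,b$ and nodes $j,l$ in $a\cup b$,

$$|\phi(j)-\phi(l)|\le|\phi(j)-\hat P\phi(i)|+|\phi(l)-\hat P\phi(i)|.$$

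Average over the nodes $i\ne j,l$ of $a$, and then over $j$ and $l$. Since $\hat P_{ij},\hat P_{il}\gtrsim1/(N\mu(a))$, the average of $|\phi(j)-\phi(l)|$ is $O(e_s(a)/\beta(a))$. Hence

$$\sum_{x_i\in a}m_i|\phi(i)-\bar\phi_a|+\beta(a)|\bar\phi_a-\bar\phi_b|\lesssim e_s(a).$$

By chaining and Lemma 3, the flow error at step $s$ is

$$O\Big(\eta\sum_aG_\tau(a)\sum_{b\sim_3a}e_s(b)\Big).$$

For $b\sim_3a$ we have $\sum_{x_i\in b}m_i\hat P\rho_s(i)\le p_s^*(a)$, so

$$e_s(b)^2\le p_s^*(a)\sum_{x_i\in b}m_i\frac{e_s(i)^2}{\hat P\rho_s(i)}.$$

By Cauchy–Schwarz and Lemma 4, the flow errors sum to $O(\eta\sqrt{H\Omega})$.

*The mass error.* This is $\sum_{s<t}D(\rho_s,Lg_\tau)$. If $t\le4KH$, Lemma 3 bounds it by

$$O\Big(\eta\sum_{s<t}\sum_ap_s(a)G_\tau(a)\Big)=O(\eta\sqrt{t\Omega})=O(\eta\sqrt{H\Omega}).$$

If $t>4KH$, write $Lg_\tau=W_\tau+(g_{\tau+1}-g_\tau)$. By Lemma 3, the terms $W_\tau$ contribute $O(\eta\Omega)$. Let $n=\lfloor t/2\rfloor$. For $s<n$ we have $\tau\ge t/2$, so Lemma 3 and (5) give

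$$|D(\rho_s,g_{\tau+1}-g_\tau)|\lesssim\eta\sqrt H/t.$$

For the remaining steps, sum by parts:

$$\sum_{s=n}^{t-1}D(\rho_s,g_{\tau+1}-g_\tau)=D(\rho_n,g_{t-n})-D(\rho_t,g_0)+\sum_{s=n}^{t-1}D(\rho_{s+1}-\rho_s,g_\tau).$$

Lemma 3 gives $|D(\phi,g_j)|\lesssim\eta\sum_im_i|\phi(i)|$ for all $\phi$ and $j$. By (5), the right side is $O(\eta\sqrt H)$. ∎

**Lemma 7.** *The quantity $\Omega$ is finite, and $\Omega\lesssim1+\Omega'$, where $\Omega'=\sup_t\sum_{s<t}\langle\rho_s,V_\tau\rangle$.*

**Proof:** Suppose that $a$ is near and $b\sim_5a$. Some cell $b'\sim_{18}b$ has a fraction $\gtrsim1$ of its nodes in $A$. So from any node of $b$, the walk is stopped within 73 steps with probability $\gtrsim1$. By the Markov property, its expected total time in all such cells $b$ before stopping is $O(1)$. Near cells therefore contribute $O(1)$ to $\Omega$.

For far cells, the terms $\theta^\tau$ contribute $O(1)$, since $\sum_ap_s^*(a)\lesssim1$. If $a$ is far, any two cells $b,b'\sim_5a$ are joined through $a$ by a chain of 40 steps that avoids $A$. Hence $p_s^*(a)\lesssim p_{s+40}(b)$, and

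$$\sum_{a\text{ far}}p_s^*(a)\sum_{b\sim_5a}\inf_bV_n\lesssim\langle\rho_{s+40},V_n\rangle .$$

Fix $j$ and sum over $s$ with $n=t-2-j-s\ge0$. As $s+40+n$ is constant, the right sides total at most $\Omega'$. Summing with the weights $\theta^j$ gives $\Omega\lesssim1+\Omega'$.

If $A\ne\emptyset$, then $\Omega'\le\mathbb E\hat\sigma<\infty$. If $A=\emptyset$, then

$$\sum_n\int V_n\,d\beta=\sum_n\int(u_n^2-u_{n+1}^2)\,d\beta\le1.$$

In that case $\Omega\lesssim1+\sum_{n,b}\inf_bV_n\le1+1/\min_b\beta(b)<\infty$. ∎

We can now finish the proof. Telescoping $g_{t-s}(\hat X_s)$, which stays constant once the walk is in $A$, gives

$$\mathbb Eg_0(\hat X_t)-\mathbb Eg_t(\hat X_0)=\mathrm{Err}_t(g)+\sum_{s<t}\langle\rho_s,W_\tau\rangle. \tag{7}$$

Take $g_\tau=u_\tau^2$. The left side is at most 1, and $W_\tau=V_\tau$ on the support of $\rho_s$. Lemmas 6 and 7 yield

$$\Omega\lesssim1+\eta\sqrt H+\eta\sqrt H\sqrt\Omega+\eta\Omega.$$

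Since $\Omega$ is finite and $\eta\le\eta\sqrt H\le\kappa^{-C/2}$, a large absolute $C$ gives $\Omega\lesssim1$.

Now take $g_\tau=u_\tau$. The last sum in (7) vanishes, and the left side is $\mathbb Ef(\hat X_t)-\mathbb Ef(X_t)$. Lemma 6 gives (4). The event of Lemma 3 does not depend on $p$, on $t$, or on the choice of test function. This proves Theorem 1. ∎

## B Proof of Theorem 2

In this appendix, $O(\cdot)$ hides an absolute constant, and $O^*(\cdot)$ hides a fixed power of $t$.

### B.1 The staircase

We show that fluctuations in the degrees slow the roadmap walk. Put

$$\bar d=\frac N{2t}=2Nv,\qquad\delta_i=\frac{d_i}{\bar d}-1,\qquad\omega=\sqrt{\frac{\log N}N}.$$

Walks started in $I=[2t,2t+1)$ remain in $[t,3t+1]$ up to time $t$, so the endpoints of $\mathcal C$ play no role.

*The MC walk.* Write $\{x\}$ for the fractional part of $x$, and let

$$\psi(x)=\lfloor x\rfloor+2\log(2+\{x\}).$$

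This function is increasing. At a point of $[2,4t-2]$ with fractional part $x$, the value of $2(P\psi-\psi)$ is

$$\int_0^1\big(\psi(y)-\psi(x)\big)dy+\int_0^x\big(\psi(y)+1-\psi(x)\big)dy+\frac13\int_x^1\big(\psi(y)-1-\psi(x)\big)dy .$$

Its derivative in $x$ is $\frac43-\frac23(2+x)\psi'(x)=0$. So $P\psi-\psi$ equals a constant $c_0$ there.

The fractional parts form a Markov chain. From $x$, it has transition density 1 on $y<x$ and $2/3$ on $y>x$, and holding probability $(1-x)/3$. Substitution shows that $\lambda(x)=6/(2+x)^2$ is its stationary density. Since the transition density is at least $2/3$, the distance to stationarity after $s$ steps is at most $3^{-s}$.

*Reduction to a one-step bias.* Let $\varphi_s$ be the $\mu$-density at time $s\le t$ of the MC walk started uniformly in $I$. Then

$$\varphi_{s+1}(y)=R(y)\varphi_s(y)+\int\varphi_s(x)k(x,y)\,\mu(dx),$$

so $\varphi_s\le4t(s+1)$.

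Apply Hoeffding's inequality, conditioning on one node at a time. With probability at least $1-N^{-2}$, the following all hold:

- $\delta_i=O^*(\omega)$ for every $x_i\in[1,4t-1]$.
- The interval $I$ contains $(1+O^*(\omega))N/(4t)$ nodes.
- For all $i$ and $s\le t$, the averages over $j\ne i$ of $k(x_i,x_j)$, of $k(x_i,x_j)(\psi(x_j)-\psi(x_i))$, and of $\varphi_s(x_j)k(x_j,x_i)$ are within $O^*(\omega)$ of their integrals.

On this event, $p_i/\pi_i\le8t\cdot3^{2t}\le e^{3t}$. For nodes in $[2,4t-2]$ we also have

$$\hat P_{ij}=(1+O^*(\omega))\frac{k(x_i,x_j)}N\ \ (j\neq i),\qquad\hat P_{ii}=R(x_i)+O^*(\omega),$$

and $\zeta_i:=(\hat P-P)\psi(x_i)=O^*(\omega)$. Thus one roadmap step maps the vector $(\varphi_s(x_i)/N)_i$ to within $O^*(\omega)$ of $(\varphi_{s+1}(x_i)/N)_i$ in $\ell^1$. A Markov step contracts $\ell^1$, so

$$\sum_i\big|\Pr(\hat X_s=x_i)-\varphi_s(x_i)/N\big|=O^*(\omega)\qquad(s\le t).$$

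Consequently

$$\mathbb E\psi(\hat X_t)-\mathbb E\psi(X_t)=\sum_{s<t}\sum_i\Pr(\hat X_s=x_i)\,\zeta_i=\sum_{s<t}\frac1N\sum_i\varphi_s(x_i)\,\zeta_i+O^*(\omega^2). \tag{8}$$

*The mean bias.* On the same event, for neighbors $i,j$ and up to an error $O^*(\omega^2)$,

$$\bar d\,\hat P_{ij}=\begin{cases}1-\delta_i,&E(x_j)<E(x_i),\\ (1-\delta_j)/3,&E(x_j)>E(x_i),\\ 1-\frac12(\delta_i+\delta_j)-\frac12|\delta_i-\delta_j|,&E(x_j)=E(x_i).\end{cases}$$

Let $\zeta_i'$ be obtained from $\zeta_i=\sum_{j\ne i}\hat P_{ij}(\psi(x_j)-\psi(x_i))-c_0$ by substituting these expressions. Then (8) holds with $\zeta_i'$ in place of $\zeta_i$. Both $\zeta_i'$ and the left side of (8) are always $O^*(1)$. So we may average (8) over all roadmaps, and the exceptional event costs only $O^*(N^{-2})$.

Condition on two neighbors $x_i,x_j$ at distance $z$. The means of $\delta_i$ and $\delta_j$ are $O^*(1/N)$. The difference $d_i-d_j$ is a sum of $N-2$ independent symmetric variables in $\{0,\pm1\}$, each nonzero with probability $z/(2t)$. Let $b(z)$ be the conditional mean of $|\delta_i-\delta_j|$. The second moment gives $b(z)\le\bar d^{-1/2}$. The second and fourth moments, with Hölder's inequality, give $b(z)\ge c\,\bar d^{-1/2}$ for $z\ge1/2$.

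Integrating over $x_j$, the mean of $\zeta_i'$ given $x_i$ is $\chi(\{x_i\})+O^*(1/N)$, where

$$\chi(x)=-\frac14\int_0^1b(|x-y|)\big(\psi(y)-\psi(x)\big)\,dy=O(\bar d^{-1/2}).$$

Since $\lambda$ is strictly decreasing and $\psi$ is strictly increasing,

$$\int_0^1\lambda\chi\,dx=-\frac18\int_0^1\!\!\int_0^1b(|x-y|)\big(\lambda(x)-\lambda(y)\big)\big(\psi(y)-\psi(x)\big)\,dx\,dy\le-c\,\bar d^{-1/2}.$$

The mean of (8) over roadmaps is therefore

$$t\int_0^1\lambda\chi\,dx+O(\bar d^{-1/2})+O^*(\omega^2)\le-c\,t\,\bar d^{-1/2}, \tag{9}$$

after decreasing $c$, provided $t\ge C$ and $N\ge t^C$.

*From the mean to a set.* Along both walks, $\psi$ has bounded increments. On the event above, their conditional means are within $1/t$ of $c_0$. By Azuma's inequality, there is a deterministic interval $J$, centered at $2t+c_0t$ and of length $O(\sqrt{t\log N})$, that contains $\psi(\hat X_t)$ and $\psi(X_t)$ except with overall probability $O(N^{-2})$.

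Up to $O(tN^{-2})$, the mean in (9) is thus the integral over $y\in J$ of the mean of

$$\Pr(\psi(\hat X_t)>y)-\Pr(\psi(X_t)>y).$$

For some $y$, this last mean has absolute value at least $c\sqrt{t/(\bar d\log N)}$. Taking $S=\{\psi>y\}$ proves part (a). ∎

### B.2 The wall with a narrow gap

Let $O=[2,2+1/N]$. Set $e^{-E}=1$ on $S\cup O\cup[11/4,4]$. On the rest of $[0,4]$, which we call the wall, set $e^{-E}=\delta$, with $\delta\le1/2$ chosen below. Then $Z\ge5/8$ and $\beta(S)\le1/2$.

We have $k(x,y)\ge e^{-E(y)}$ whenever $|x-y|\le1$. So from any point, MC simulation is in $[9/8,5/4]\cup[11/4,23/8]$ after two steps with probability at least an absolute $c>0$. For $N\ge8$, every point of these two intervals is within distance 1 of every point of $O$. Hence

$$P^3(x,\cdot)\ge c\,\mu(\,\cdot\cap O)\qquad\text{for all }x.$$

By Doeblin's bound, there is $t=O(N)$, independent of $\delta$, such that $\Pr(X_t\in S)\le5/8$ from every start. Choose $\delta=1/(128t)$. Then $\kappa=128t=O(N)$ is admissible.

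For large $N$, with probability at least $1/2$, no node lies in $O$ and at least $N/4$ nodes lie in $S$. In that case $p=\pi(\cdot\mid S)$ satisfies $p\le4\pi$, and the wall has $\pi$-measure at most $4\delta$. The distribution of the roadmap walk remains at most $4\pi$ at all times, and the walk can leave $S$ only by visiting the wall. Thus

$$\Pr(\hat X_t\notin S)\le16\delta t=1/8.$$

The two probabilities of $S$ differ by at least $7/8-5/8=1/4$, which proves part (b). ∎

## References

[ABG+03] M. S. Apaydin, D. L. Brutlag, C. Guestrin, D. Hsu, J.-C. Latombe, and C. Varma. Stochastic roadmap simulation: An efficient representation and algorithm for analyzing molecular motion. *J. Comput. Biol.*, 10:257–281, 2003.

[APSS17] S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso, and A. M. Stuart. Importance sampling: Intrinsic dimension and computational cost. *Statist. Sci.*, 32, 2017.

[AV23] S. Armstrong and R. Venkatraman. Optimal convergence rates for the spectrum of the graph Laplacian on Poisson point clouds. arXiv:2312.08149.

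[BIK14] D. Burago, S. Ivanov, and Y. Kurylev. A graph discretization of the Laplace–Beltrami operator. *J. Spectr. Theory*, 4, 2014.

[BRS16] V. I. Bogachev, M. Röckner, and S. V. Shaposhnikov. Distances between transition probabilities of diffusions and applications to nonlinear Fokker–Planck–Kolmogorov equations. *J. Funct. Anal.*, 271, 2016.

[BS26] A. Block and A. Shetty. Partition function estimation under bounded $f$-divergence. arXiv:2602.23535.

[CD18] S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.*, 28, 2018.

[CG26] S. Coste and M. Goldman. The Wasserstein cost of importance sampling. arXiv:2605.30055.

[CW26] X. Cheng and N. Wu. Learning manifold diffusion semigroups from graph transition matrices. arXiv:2605.25383.

[GGHS20] N. García Trillos, M. Gerlach, M. Hein, and D. Slepčev. Error estimates for spectral convergence of the graph Laplacian on random geometric graphs toward the Laplace–Beltrami operator. *Found. Comput. Math.*, 20, 2020.

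[HKV16] M. Haase, P. C. Kunstmann, and H. Vogt. On the numerical range of generators of symmetric $L_\infty$-contractive semigroups. arXiv:1603.08862.

[JS98] P. Jacquet and W. Szpankowski. Analytical depoissonization and its applications. *Theoret. Comput. Sci.*, 201, 1998.

[LP95] V. A. Liskevich and M. A. Perelmuter. Analyticity of submarkovian semigroups. *Proc. Amer. Math. Soc.*, 123, 1995.

[Pin94] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 22, 1994.

[RBD10] L. Rosasco, M. Belkin, and E. De Vito. On learning with integral operators. *J. Mach. Learn. Res.*, 11, 2010.

[RS18] D. Rudolf and N. Schweizer. Perturbation theory for Markov chains via Wasserstein distance. *Bernoulli*, 24, 2018.

[SEC23] S. Sule, L. Evans, and M. Cameron. Sharp error estimates for target measure diffusion maps with applications to the committor problem. arXiv:2312.14418.

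[TVW15] E. Thiede, B. Van Koten, and J. Weare. Sharp entrywise perturbation bounds for Markov chains. *SIAM J. Matrix Anal. Appl.*, 36, 2015.

[Yau91] H.-T. Yau. Relative entropy and hydrodynamics of Ginzburg–Landau models. *Lett. Math. Phys.*, 22, 1991.
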